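# Density estimation with few Gaussian components is hard in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many components a polynomial-time method needs in order to estimate a mixture of $k$ Gaussian densities. On the real line, $k\,\mathrm{polylog}(k/\varepsilon)$ components are known to suffice for accuracy $\varepsilon$. We show that this fails in every fixed dimension $d\ge3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under this assumption, for any $\gamma<1$, no algorithm running in time polynomial in $k$ and $1/\varepsilon$ can return, for every target, an $\varepsilon$-accurate Gaussian mixture with at most $k\exp\{(\log(k/\varepsilon))^\gamma\}$ components. The observations come exactly from a mixture with polynomially bounded parameters. The fitted weights must be nonnegative, but the fitted means and covariances are unrestricted. Accuracy may be measured by the $L_1$ norm, the Kullback-Leibler divergence or any $\beta$-power divergence with $0<\beta\le1$. Selecting the number of components is shown to be hard as well, and a limit on the error bounds of stagewise Gaussian mixture estimators follows.

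**Keywords** Density estimation · Gaussian mixture · Stagewise minimization · $U$-divergence · Hardness of approximation

## 1 Introduction

Stagewise methods build a density estimator by adding one word from a dictionary at a time. Li and Barron (2000) analysed such a method for the Kullback-Leibler divergence, Klemelä (2007) did so for the $L_2$ norm, and Naito and Eguchi (2013) treated a general $U$-divergence. Their bounds contain a term of order $1/M$ after $M$ stages. This term is present even if the target is itself a mixture of a few words.

In their final section, Naito and Eguchi propose taking all Gaussian densities as the dictionary and letting the sequential procedure choose the number of components. They leave open how to regularize such a procedure. Behind their proposal lies a basic question. If the data come from a mixture of $k$ Gaussian densities, can any efficient procedure find an accurate mixture with not many more than $k$ components?

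There is no statistical obstacle. Up to logarithmic factors, $kd^2/\varepsilon^2$ observations suffice for $L_1$ error $\varepsilon$ in $\mathbb R^d$ (Ashtiani et al. 2020). For $d=1$ there is no computational obstacle either: Li, Liu and Moitra (2022) obtain $k\,\mathrm{polylog}(k/\varepsilon)$ components in polynomial time. The computational lower bounds known to us for samples from a mixture all require the dimension to grow. They apply to estimators of any form, and no such bound can hold in fixed dimension with polynomially bounded parameters, because a kernel estimator then works in polynomial time.

The purpose of this paper is to show that the answer is nevertheless negative for $d=3$, and hence for every $d\ge3$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a polynomial-time method must sometimes exceed the true number of components by the factor $\exp\{(\log(k/\varepsilon))^\gamma\}$, for every $\gamma<1$. This factor is larger than every power of $\log(k/\varepsilon)$. In particular, estimation with exactly $k$ components is hard. The conclusion holds whatever loss, penalty or stopping rule is used to fit the mixture.

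The main step is geometric. We construct densities on $\mathbb R^3$ for which the number of Gaussian components needed is proportional, up to logarithmic factors, to the optimum of a prescribed combinatorial problem. The lower bound holds against all Gaussian densities, with no restriction on location, scale or orientation.

Section 2 fixes the losses and the model. Section 3 gives the construction, its interpretation and the related work. The lemmas and theorems are stated in Sect. 4, and Sect. 5 discusses their scope. The proofs are in the Appendices.

## 2 $U$-divergence and Gaussian mixtures

### 2.1 $U$-divergence

Let $U$ be strictly convex and let $\xi$ be the inverse of $U'$. We suppose that $\xi$ is continuously differentiable on $(0,\infty)$. For positive densities $f$ and $g$, the $U$-divergence is

$$
D_U(f,g)=\int\big[U(\xi(g))-U(\xi(f))-f\{\xi(g)-\xi(f)\}\big]dx=\int\!\!\int_{f(x)}^{g(x)}\{t-f(x)\}\,\xi'(t)\,dt\,dx. \tag{1}
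$$

*Example 1 (The Kullback-Leibler divergence)* This is the case $\xi'(t)=1/t$.

*Example 2 ($\beta$-power divergence)* This is the case $\xi'(t)=t^{\beta-1}$ with $0<\beta\le1$ (Basu et al. 1998). For $\beta=1$ it is half the squared $L_2$ distance.

### 2.2 Targets and estimators

The dimension $d$ is fixed. Let $\mathcal M_M$ be the set of mixtures of at most $M$ nondegenerate Gaussian densities on $\mathbb R^d$, with nonnegative weights summing to one. Let $\mathcal G_k$ be the subset of $\mathcal M_k$ in which every mean lies in $[-1,1]^d$ and every covariance matrix has its eigenvalues in $[k^{-40},1]$.

Targets belong to $\mathcal G_k$, and estimates may be any members of $\mathcal M_M$. The restriction on the targets only strengthens a hardness result.

### 2.3 Computation

Algorithms may be randomized. They receive independent observations from the target and may read as many binary digits of them as their running time allows. They report a mixture by listing rational weights, means and covariance matrices.

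## 3 Construction of the target

### 3.1 Rule systems and layouts

A *rule system* has a finite set of nodes, one of which is the *root*. Each node $v$ has a level $\lambda(v)\in\{0,\dots,h\}$, and the root has level $0$. A *rule* has the form $v\to W$, where $W$ consists of one or two nodes of level greater than $\lambda(v)$.

A set $S$ of nodes is *closed* if it contains the root and

$$
v\in S\ \Longrightarrow\ S\cap W\neq\emptyset\qquad\text{for every rule } v\to W .
$$

The set of all nodes is closed. We write $s$ for the least size of a closed set.

On $\mathbb R^3$ consider the linear forms

$$
\ell_1=x_1,\qquad \ell_2=x_2,\qquad \ell_3=x_1+x_2,\qquad \ell_4=x_1-x_2 .
$$

Let $e_i$ be a unit vector in the plane $x_3=0$ with $\ell_i(e_i)=0$. A *layout* of a rule system consists of the following data.

- Each node $v$ has a *type* $i(v)\in\{1,2,3,4\}$ and a line $\{\ell_{i(v)}=c_v,\ x_3=0\}$ with $c_v\in10\mathbb Z$. Different nodes have different lines.
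- Each rule $v\to W$ has a *site* in $(10\mathbb Z)^2\times\{0\}$. The lines through it are exactly those of the nodes in $\{v\}\cup W$.
- One further point of this lattice, the *root site*, lies on the line of the root and on no other line.

The sites are distinct, and every line contains a site. The nodes that meet at a site necessarily have different types.

Let $R$ be an integer that bounds the number of nodes, the number of sites, all $|c_v|$, the norms of all sites, and $100^{h+1}$. We always take $R$ larger than a suitable absolute constant. Put

$$
\Delta=R^2,\qquad N=R^8,\qquad \Lambda=N^3,\qquad L=\log N. \tag{2}
$$

### 3.2 Algorithm

A layout is turned into a function $F\ge0$ in three steps.

**Step 1 (Stripes).** Let $\Omega_i=\{\ell_i+x_3,\ \ell_i-x_3,\ 2\ell_i\}$. The twelve forms so obtained are pairwise nonproportional. For each such form $\omega$, put

$$
A_\omega=\{x:\ N\omega(x)\bmod 1\in(1/3,2/3)\},
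\qquad\text{and let}\qquad
P_i=2-\sum_{\omega\in\Omega_i}1_{A_\omega}.
$$

The third form in $\Omega_i$ is the sum of the first two. A sum of two numbers in $(1/3,2/3)$ is never in that interval modulo $1$. Hence $0\le P_i\le2$. We also have

$$
P_i+1=\sum_{\omega\in\Omega_i}(1-1_{A_\omega}),\qquad 2-P_i=\sum_{\omega\in\Omega_i}1_{A_\omega}. \tag{3}
$$

**Step 2 (Cubes and tubes).** Let $\mathcal B=\{0,\dots,\Delta-1\}^2\times\{0\}$. For $b\in\mathcal B$ and a site $p$, the *cube at $p$ in copy $b$* is $p+\Lambda b+[-2,2]^3$. The *tubes* of a node $v$ are the sets

$$
\big\{x:\ |\ell_{i(v)}(x)-c_v-\Lambda m|\le4,\ \ |x_3|\le2,\ \ |x_1|,|x_2|\le\Delta\Lambda\big\},\qquad m\in\ell_{i(v)}(\mathcal B).
$$

There are at most $2\Delta$ of them, and their union is denoted by $T_v$.

The cubes are disjoint, and so are tubes of the same type. A cube at $p$ is contained in one tube of each node whose line passes through $p$, and it meets no other tube.

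**Step 3 (The function).** Define

$$
F=\begin{cases}
\sum_{w\in W}2^{\lambda(w)}(P_{i(w)}+1)&\text{on the cubes at the site of a rule }v\to W,\\[2pt]
P_{i(\mathrm{root})}&\text{on the cubes at the root site},\\[2pt]
\sum_v2^{\lambda(v)+1}1_{T_v}&\text{outside the cubes}.
\end{cases} \tag{4}
$$

Then $0\le F\le8\cdot2^h\le R$ and $1\le\int F\le N^4$. The target density will be a rescaled, normalized and slightly smoothed version of $F$.

### 3.3 Interpretation

A convex polytope with a bounded number of facets can be approximated very accurately by polylogarithmically many Gaussian densities. We can therefore count convex pieces in place of components.

Within a tube or a cube, each function in (3) is a sum of $O(N)$ thin slabs, which is cheap. The function $P_i$ is nonnegative, but it is not a nonnegative sum of such slabs. It has to be assembled from about $N^2$ thin rods.

The root cubes contain $P_{i(\mathrm{root})}$, so they need rods. Using separate rods in all $\Delta^2$ copies is wasteful. It is much cheaper to run long rods through the $O(\Delta)$ tubes of the root, at a cost of about $\Delta N^2$.

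Long rods in the tubes of a node $v$ also pass through the cubes of each rule $v\to W$, where (4) leaves no room for them. Room can be made by running rods through the tubes of some $w\in W$. This removes $P_{i(w)}$ from $P_{i(w)}+1$ and frees a constant layer. The nodes that carry rods must therefore form a closed set, and the total cost is about $s\Delta N^2$.

### 3.4 Related methods and results

**Algorithms for mixtures.** For $d=1$, piecewise polynomial estimators are nearly optimal in sample size and running time (Acharya et al. 2017; see Compton and Li 2026 for the Hellinger distance). Li and Schmidt (2017) return exactly $k$ components, in time exponential in $k$. The closest positive result is that of Li, Liu and Moitra (2022), which also approximates the least number of components needed. Our theorems show that neither their estimation result nor their selection result extends to $d=3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For diagonal covariance matrices in fixed dimension, Bhaskara et al. (2015) obtain $O(k/\varepsilon^3)$ components.

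**Lower bounds for mixtures.** Diakonikolas et al. (2017) give lower bounds for statistical query algorithms. Bruna et al. (2021) and Gupte et al. (2022) give lower bounds based on lattice problems. In these results the dimension grows. Moitra and Valiant (2010) show that recovering the parameters can need exponentially many observations, which is no obstacle to estimating the density. Tosh and Dasgupta (2018) prove NP-hardness of likelihood maximization for arbitrary data sets. Here the data are sampled from the model.

**Sparse approximation.** Sparse solutions are hard to approximate when the dictionary is part of the input (Amaldi and Kann 1998; Foster et al. 2015). In our problem the dictionary is fixed and infinite, so all the structure has to be placed in the target.

**Borrowed ideas.** Finding a small closed set is a form of the minimum monotone satisfying assignment problem of Alekhnovich et al. (2001). The first part of the proof of Lemma 1 follows the reduction of Dinur and Safra (2004). Chazelle (1984) used crossing thin features to force many convex pieces. The signed test in Lemma 4 is in the spirit of the locally consistent functionals used against linear programming relaxations (Chan et al. 2016). Lemma 2 discretizes a mixing measure by matching moments, as in Ghosal and van der Vaart (2001).

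## 4 Lower bounds

### 4.1 Assumptions

**Assumption 1** $\mathrm{NP}\not\subseteq\mathrm{BPP}$. That is, no randomized polynomial-time algorithm decides the satisfiability of 3-CNF formulas.

**Assumption 2** There are constants $c_U>0$ and $b_U\ge0$ such that $\xi'(t)\ge c_U(1+t)^{-b_U}$ for all $t>0$.

Examples 1 and 2 satisfy Assumption 2 with $c_U=b_U=1$, because $t^{1-\beta}\le1+t$ for $0\le\beta\le1$.

We use one result from complexity theory.

**Proposition (Dinur et al. 2011)** *For every $0<\alpha<1$ there are a constant $q$ and a polynomial-time reduction with the following properties. It maps each sufficiently long 3-CNF formula, of length $\nu$, to a list of tests. Each test reads at most $q$ variables, which range over an alphabet of size $\nu^{O(1)}$. If the formula is satisfiable, some assignment passes every test. Otherwise no assignment passes more than a fraction $\delta=\exp\{-(\log\nu)^\alpha\}$ of the tests.*

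### 4.2 Lemmas

Throughout, $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 3–6 they are absolute.

**Lemma 1** *From the tests of the Proposition one can compute in polynomial time a rule system, a layout, and integers $s_0\le R$ with $\nu\le R\le\nu^{O(1)}$, such that:*

*(a) $s\le s_0$ if the formula is satisfiable;*

*(b) $s\ge s_0\,\delta^{-1/q}/(C\log\nu)$ otherwise.*

The next two lemmas give the upper bound on the number of components.

**Lemma 2** *For every $r$ there is a constant $C_r$ such that the following holds for all sufficiently small $\eta>0$. The indicator of a convex polytope in $[-1,1]^3$ with at most $r$ facets is within $\eta$, in $L_1(\mathbb R^3)$, of a nonnegative combination of at most $(\log(1/\eta))^{C_r}$ Gaussian densities. These have means in $[-1,1]^3$ and covariance matrices at most $I/2$.*

**Lemma 3** *If $S$ is closed, then $F$ is almost everywhere a nonnegative combination of at most $C|S|\Delta N^2$ indicators of convex polytopes. Each polytope has at most $C$ facets and lies in a tube, and each coefficient is at most $R$.*

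For the lower bound, let $\rho=L/N$ and let $K$ be the centred Gaussian density with covariance matrix $\rho^2I$. For a Gaussian density $\phi$ with covariance matrix $\Sigma$, put

$$
|y|_\phi=\{y^T(\Sigma+\rho^2I)^{-1}y\}^{1/2}.
$$

We call $\phi$ a *rod* if at least two eigenvalues of $\Sigma$ are at most $\rho^2$. We say that $\phi$ *has type $i$* if $|e_i|_\phi\le1/N$.

For the site $p$ of a rule $v\to W$, define

$$
\Psi_p=1+\sum_{w\in W}\ \sum_{\omega\in\Omega_{i(w)}}(3\cdot1_{A_\omega}-1),\qquad
J_{p,x}(G)=\int K(y-x)\Psi_p(y)G(y)\,dy. \tag{5}
$$

At the root site we use the same definitions with $W=\{\mathrm{root}\}$. In both cases $-5\le\Psi_p\le13$.

**Lemma 4** *Let $p$ be a site, let $x\in p+\Lambda b+[-1,1]^3$ with $b\in\mathcal B$, and let $\phi$ be a Gaussian density.*

*(a) At the site of a rule, $|J_{p,x}(F)|\le1/N$. At the root site, $|J_{p,x}(F)+1|\le1/N$.*

*(b) We always have $J_{p,x}(\phi)\ge-5(\phi*K)(x)$. If $\phi$ is not a rod, then $J_{p,x}(\phi)\ge-N^{-2}(\phi*K)(x)$.*

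*(c) If $p$ is the site of $v\to W$ and $\phi$ has type $i(v)$, then $J_{p,x}(\phi)\ge\frac12(\phi*K)(x)$.*

Now consider Gaussian densities $\phi_j$ and weights $q_j\ge0$ such that

$$
g=\sum_{j=1}^Mq_j\phi_j\qquad\text{satisfies}\qquad\|F-g\|_1\le N^{-8}. \tag{6}
$$

Put $g_j=q_j\,\phi_j*K$ and $E_j=\{x:g_j(x)\ge N^{-4}\}$. A rod $\phi_j$ is *long* if $E_j$ meets cubes in two different copies, and *short* otherwise.

**Lemma 5** *Under (6), we have $\sum_jg_j\le R+1$, and the following statements hold.*

*(a) For every rod, $E_j$ meets each cube in a set of volume at most $C\rho^2L$.*

*(b) A long rod has exactly one type $i$. Moreover $g_j(x+te_i)\ge g_j(x)/2$ for $x\in E_j$ and $|t|\le\sqrt N$.*

*(c) If $\phi_j$ is a long rod of type $i$ and $E_j$ meets a cube at $p$, then the line of some node of type $i$ passes through $p$.*

*(d) For a long rod of type $i$, there are at most $7\Delta$ pairs $(v,b)$ with $i(v)=i$ such that $E_j$ meets a cube in copy $b$ whose site is on the line of $v$.*

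**Lemma 6** *There is an absolute constant $c_0>0$ such that (6) implies $M>c_0\,s\Delta N^2/L^3$.*

*Remark 1* Lemma 6 is the central step. It matches Lemmas 2 and 3 up to logarithmic factors. This precision is needed because the gap in Lemma 1 is smaller than every power of $R$. It is obtained by using a window $K$ only logarithmically wider than a stripe.

**Lemma 7** *Under Assumption 2 there is a constant $a_0$, depending on $d$ and $U$, such that for all large $k$, all $f\in\mathcal G_k$ and all positive densities $g$,*

$$
\|f-g\|_1\le k^{a_0}D_U(f,g)^{1/2}+k^{-9}.
$$

### 4.3 Lower bound for the number of components

**Theorem 1** *Fix $d\ge3$ and $0<\gamma<1$. There is a polynomial-time reduction that maps each sufficiently long 3-CNF formula, of length $\nu$, to an integer $k$ with $\nu\le k\le\nu^{O(1)}$ and a density $f$ on $\mathbb R^d$. Observations from $f$ can be simulated in polynomial time with exponentially small error. Moreover:*

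*(a) If the formula is satisfiable, then $\|f-f^*\|_1\le\exp\{-(\log k)^2/10\}$ for some $f^*\in\mathcal G_k$.*

*(b) Otherwise $\|f-g\|_1\ge k^{-7}$ for every Gaussian mixture $g$ with at most $k\exp\{(\log k)^\gamma\}$ components.*

*Consequently, under Assumption 1, no test running in time polynomial in $k$ can distinguish, with success probability $2/3$, the members of $\mathcal G_k$ from the densities that have property (b).*

**Theorem 2** *Fix $d\ge3$ and $0<\gamma<1$, and suppose that Assumption 1 holds. Then no algorithm running in time polynomial in $k$ and $1/\varepsilon$ has the following property. For all large $k$, all $0<\varepsilon<1$ and all $f\in\mathcal G_k$, given $k$, $\varepsilon$ and observations from $f$, it returns with probability at least $2/3$ a mixture $\hat f\in\mathcal M_M$ with*

$$
M\le k\exp\{(\log(k/\varepsilon))^\gamma\}\qquad\text{and}\qquad\|f-\hat f\|_1\le\varepsilon. \tag{7}
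$$

*If Assumption 2 also holds, the same is true with $D_U(f,\hat f)$ in place of $\|f-\hat f\|_1$.*

*Remark 2* The algorithm is told $k$ and may use any polynomial number of observations. The difficulty is therefore not caused by over-learning.

*Remark 3* The polynomial form of the sliding scale conjecture (Bellare et al. 1993) asserts that the Proposition holds with $\delta=\nu^{-c}$. If it does, the same proofs give the factor $k^{c'}$ in Theorem 1 and $(k/\varepsilon)^{c'}$ in Theorem 2, for some $c'>0$ that may depend on $d$ and $U$.

### 4.4 Lower bound for stagewise estimators

**Theorem 3** *Fix $d\ge3$ and $a,c>0$, and suppose that Assumptions 1 and 2 hold. No procedure running in time polynomial in $k$, $M$ and $n$ can return, from $n$ observations, an estimator $\hat f\in\mathcal M_M$ that satisfies*

$$
E_fD_U(f,\hat f)\le k^a\exp\{-(\log(M/k))^{1+c}\}+M^an^{-c} \tag{8}
$$

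*for all $n$, all $M\ge k$ and all $f\in\mathcal G_k$.*

*Remark 4* For the $L_2$ loss, the stagewise estimator is an ordinary mixture. Take as its dictionary a grid of polynomial size in the parameter set of $\mathcal G_k$. Theorem 1 of Naito and Eguchi (2013) then gives the bound $k^{O(1)}\{1/M+(\log n/n)^{1/2}\}$ in polynomial time. Thus polynomial decay in $M/k$ is attainable, while the slightly faster decay in (8) is not. In particular, no polynomial-time refitting, pruning or regularization gives geometric decay in $M/k$.

## 5 Discussion

Under Assumption 1, the number of Gaussian components needed to describe a density cannot be determined efficiently in three dimensions, even within a factor larger than every power of a logarithm. A sequential procedure over all Gaussian densities can be accurate and fast, but it cannot also be nearly minimal for every target.

These are worst-case results at polynomially small accuracy, and the hard targets have strongly elongated components. The theorems say nothing about spherical or diagonal covariance matrices. They leave the case $d=2$ open, since the proof uses three dimensions to separate the cost of rods from that of slabs. They also do not exclude a fixed power of $k$, such as $k^2$, as the number of components.

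Nonnegativity of the fitted weights is essential to the construction. By (4), $F$ is a signed combination of only $O(R\Delta^2N)$ polytopes, whatever the value of $s$. Signed mixtures are therefore not covered. Nor are the power mixtures $(\sum_jq_j\phi_j^\beta)^{1/\beta}$ with $\beta<1$ considered by Naito and Eguchi. It would be interesting to know whether either form admits an efficient estimator with nearly $k$ terms in fixed dimension.

## Appendix A: Proofs of lemmas

### Proof of Lemma 1

Let there be $m$ tests, and let $d_j$ be the number of tests that read variable $j$. We may assume that each test accepts some answer, since otherwise the formula is visibly unsatisfiable.

*The rule system.* For each test, form a binary tree of depth $O(\log\nu)$ whose leaves are its accepted answers. For each variable $j$ and symbol $\sigma$, create a node $(j,\sigma)$ and $d_j$ further nodes private to it. Add a root, and impose the following rules:

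- $\mathrm{root}\to\{t\}$ for the top node $t$ of each tree;
- $t\to\{\text{children of }t\}$ for each internal tree node $t$;
- $t\to\{(j,\sigma)\}$ whenever the leaf $t$ assigns $\sigma$ to variable $j$;
- $(j,\sigma)\to\{z\}$ for each node $z$ private to $(j,\sigma)$.

The system has polynomial size, and levels can be assigned with $h=O(\log\nu)$.

An assignment that passes every test selects one path in each tree and one symbol for each variable. Since $\sum_jd_j\le qm$, this gives a closed set of $O(m\log\nu)$ nodes. Only $O(m\log\nu)$ rules start in this set.

Conversely, let $S$ be closed and write $|S|=mT$. Put $S_j=\{\sigma:(j,\sigma)\in S\}$. The private nodes give $\sum_jd_j|S_j|\le mT$. For at least half of the tests, the sets $S_j$ of the variables read therefore have total size at most $2T$. Every test has an accepted answer whose symbols all lie in these sets.

Choose the value of each variable independently and uniformly from its set $S_j$. The expected fraction of tests passed is at least $(2T)^{-q}/2$. For an unsatisfiable formula this gives $T\ge(2\delta)^{-1/q}/2$.

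*The layout.* Give all the present nodes type $1$ and distinct lines. Write each rule as $v\to\{w,w'\}$, allowing $w=w'$. Replace it by

$$
v\to\{z_2\},\qquad z_2\to\{z_3,z_4\},\qquad z_3\to\{w\},\qquad z_4\to\{w'\},
$$

where $z_i$ is a new node of type $i$. Tripling the old levels leaves room for the new ones. A closed set of the new system restricts to a closed set of the old one. The closed set built above extends by $O(m\log\nu)$ nodes.

Treat the old rules in turn. Draw the lines of $z_2,z_3,z_4$ through a common point of $(10\mathbb Z)^2\times\{0\}$. Choose this point so that it is on no earlier line and so that no new line contains an earlier crossing point. The forbidden points lie on polynomially many lines, so a search in a grid of polynomial size succeeds.

The chosen points are then the only points on three lines, and they are the sites of the rules $z_2\to\{z_3,z_4\}$. Each other rule involves a line of type $1$ and a line of another type. Their crossing is a lattice point, which is its site. Finally choose the root site on the line of the root, away from the other lines.

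The assertions hold with $s_0=\lceil Cm\log\nu\rceil$ and a sufficiently large $R=\nu^{O(1)}$. $\square$

### Proof of Lemma 2

Put $\kappa^2=16\log(1/\eta)$ and $\psi(t)=\exp\{-\kappa^2(t-1)^2/2\}$. Outside $[1/2,2]$ we have $\psi\le\eta^2$. Choose an integer $J$ with $2/\eta\le2^J\le4/\eta$, and set

$$
H_0(t)=\frac1Z\int_{1/8}^{2^J}\psi(tz)\frac{dz}z,\qquad Z=\int_{1/2}^2\psi(z)\frac{dz}z\ge\frac c\kappa .
$$

Then $H_0\le1+O(\kappa^3\eta^2)$ everywhere, and $H_0\ge1$ on $[\eta,4]$.

Split the range of integration into $O(\kappa^2)$ intervals $[a,2a]$. On each, replace $dz/z$ by its Gauss quadrature with $m+1$ nodes, where $m=\lceil C\kappa^2\rceil$. This quadrature has positive weights and is exact for polynomials of degree at most $2m+1$.

If $|t|\le2/a$, the exponent of $\psi(tz)$ has absolute value at most $25\kappa^2/2$. For $C$ large enough, the Taylor polynomial of degree $m$ of the exponential then approximates $\psi(tz)$ within $\eta^2$. It is a polynomial of degree at most $2m$ in $z$. If $|t|>2/a$, then $\psi(tz)\le\eta^2$ on the whole interval. In both cases the quadrature error is $O(\eta^2)$.

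We obtain a positive combination $H$ of $O(\kappa^4)$ functions $t\mapsto\psi(tz)$, each with $z\ge1/8$. For small $\eta$,

$$
H\le2\ \text{ on }\mathbb R,\qquad|H-1|\le\eta\ \text{ on }[\eta,4],\qquad H(t)\le\eta e^{-t^2}\ \text{ for }t\le0. \tag{9}
$$

The last inequality uses $(tz-1)^2\ge1+t^2/64$ for $t\le0$.

Write the polytope as $\{l_1\ge0,\dots,l_{r'}\ge0\}$, where the $l_i$ are the signed distances to the planes of its facets and of the six faces of $[-1,1]^3$. Then $r'\le r+6$, and $l_i\le4$ on the cube. By (9), the product $\prod_iH(l_i(x))$ has the following properties.

- It is $1+O(\eta)$ on the polytope, except on a boundary layer of volume $O(\eta)$, where it is bounded.
- It is $O(\eta)$ on the rest of the cube.
- It is $O(\eta)\exp\{-(\|x\|_\infty-1)^2\}$ outside the cube.

Its $L_1$ distance from the indicator is therefore $O(\eta)$.

Expanding the product gives $O(\kappa^{4r'})$ positive multiples of Gaussian densities. The factors from the faces of the cube make every inverse covariance matrix at least $(\kappa^2/32)I\succeq2I$. A term whose mean is outside the cube has maximum $O(\eta)$, and hence integral $O(\eta)$. Deleting these terms leaves an error $O(\eta\kappa^{4r'})$. Apply the construction with $\eta^2$ in place of $\eta$. $\square$

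### Proof of Lemma 3

Put

$$
G=\sum_{v\in S}2^{\lambda(v)}P_{i(v)}1_{T_v}.
$$

On a tube of type $i$, the function $P_i$ is constant on the cells cut out by three families of $O(N)$ parallel planes. All these planes are parallel to $e_i$. There are thus $O(N^2)$ cells, each with a bounded number of facets. Hence $G$ is a nonnegative combination of $O(|S|\Delta N^2)$ polytopes.

We now examine $F-G$ using (3). On the root cubes it vanishes. Outside the cubes it equals

$$
\sum_{v\notin S}2^{\lambda(v)+1}1_{T_v}+\sum_{v\in S}2^{\lambda(v)}\sum_{\omega\in\Omega_{i(v)}}1_{A_\omega\cap T_v}.
$$

On a cube of the rule $v\to W$ it equals

$$
\Big\{\sum_{w\in W\cap S}2^{\lambda(w)}-1_S(v)2^{\lambda(v)+1}\Big\}
+\sum_{w\in W\setminus S}2^{\lambda(w)}\sum_{\omega\in\Omega_{i(w)}}(1-1_{A_\omega})
+1_S(v)2^{\lambda(v)}\sum_{\omega\in\Omega_{i(v)}}1_{A_\omega}.
$$

The constant in braces is nonnegative, because $S$ is closed and $\lambda(w)\ge\lambda(v)+1$.

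Cut each tube by a perpendicular plane midway between consecutive cubes that it contains. Each resulting piece, with its cube removed, splits into a bounded number of convex polytopes with boundedly many facets. Together with the cubes, this gives $O(R\Delta^2)$ polytopes.

On each of them, every relevant form $\omega$ varies by $O(1)$. So $A_\omega$ and its complement meet the polytope in $O(N)$ slabs. Thus $F-G$ is a nonnegative combination of $O(R\Delta^2N)$ polytopes, and $R\Delta\le N$. The coefficients are at most $R$ because $F\le R$. $\square$

### Proof of Lemma 4

We use the following fact. If a Gaussian vector in $\mathbb R$ or $\mathbb R^2$ has covariance matrix at least $cL^2I$, then its density modulo $1$ differs uniformly from $1$ by $O(e^{-c'L^2})$. Indeed, its Fourier coefficient at an integer vector $m$ has modulus at most $\exp(-2\pi^2cL^2|m|^2)$. We call errors of this order *negligible*. They are smaller than every fixed power of $1/N$. We identify linear forms with their coefficient vectors.

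(a) Let $Y$ have density $K(\cdot-x)$, so that $J_{p,x}(F)=E[\Psi_p(Y)F(Y)]$. The probability that $Y$ leaves the cube is negligible. We may therefore replace $F$ everywhere by its formula on that cube.

For distinct forms $\omega$ and $\omega'$, the pair $(N\omega(Y),N\omega'(Y))$ has covariance matrix at least $cL^2I$. Up to negligible errors, the events $\{Y\in A_\omega\}$ thus have probability $1/3$ and are pairwise independent. To the same accuracy $E\Psi_p(Y)=1$, and for each $\omega$ occurring in $\Psi_p$,

$$
E[\{1-1_{A_\omega}(Y)\}\Psi_p(Y)]=\tfrac23-\tfrac23=0 .
$$

The assertion follows from (3) and (4).

(b) The product $K(y-x)\phi(y)$ equals $(\phi*K)(x)$ times a Gaussian density in $y$ with covariance matrix

$$
\Sigma'=(\Sigma^{-1}+\rho^{-2}I)^{-1}=\rho^2(I-B),\qquad B=\rho^2(\Sigma+\rho^2I)^{-1}.
$$

Let $Y$ now have this density. Then $J_{p,x}(\phi)=(\phi*K)(x)\,E\Psi_p(Y)$, and the first assertion follows from $\Psi_p\ge-5$.

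If $\phi$ is not a rod, then $\Sigma'\succeq\frac12\rho^2\Pi$ for the orthogonal projection $\Pi$ onto some plane. The twelve forms are pairwise nonproportional. So there is an absolute $c>0$ such that at most one of them satisfies $|\Pi\omega|<c$. For every other form, $N\omega(Y)$ has variance at least $c^2L^2/2$, and its term in (5) has negligible mean. The one exceptional term is at least $-1$, which is offset by the constant $1$ in (5). Hence $E\Psi_p(Y)\ge-N^{-2}$.

(c) Let $e=e_{i(v)}$. Since $0\preceq B\preceq I$, we have $|Be|^2\le e^TBe\le\rho^2/N^2$. Each $\omega$ in $\Psi_p$ belongs to a type other than $i(v)$, so $|\omega^Te|\ge1/\sqrt2$. The Cauchy-Schwarz inequality for the form $I-B$ gives

$$
\omega^T(I-B)\omega\ge\{\omega^T(I-B)e\}^2\ge(1/\sqrt2-|\omega|\rho/N)^2\ge1/4 .
$$

Every $N\omega(Y)$ therefore has variance at least $L^2/4$. So $E\Psi_p(Y)$ differs negligibly from $1$. $\square$

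### Proof of Lemma 5

Since $\|K\|_\infty\le N^3$, condition (6) gives

$$
\sum_jg_j\le F*K+N^{-5}\le R+1. \tag{10}
$$

Enlarge each tube to the infinite prism

$$
|\ell_{i(v)}(x)-c_v-\Lambda m|\le11/2,\qquad|x_3|\le3 .
$$

There are at most $2R^3$ prisms, and they contain all points within distance $1$ of the support of $F$. Outside them $F*K$ is negligible. By (10),

$$
\{x:\ g_j(x)\ge N^{-4}/2\}\ \text{ is covered by the prisms.} \tag{11}
$$

Fix a rod $\phi=\phi_j$ with mean $m_j$. We have $g_j(x)=g_j(m_j)\exp(-|x-m_j|_\phi^2/2)$ and $g_j(m_j)\le N$. Hence $E_j$ is convex, and

$$
|x-m_j|_\phi\le4\sqrt L\qquad(x\in E_j). \tag{12}
$$

Every two-dimensional subspace shares a line with the span of the eigenvectors of the two smallest eigenvalues. Therefore

$$
\text{every two-dimensional subspace contains a unit vector }y\text{ with }|y|_\phi\ge\frac1{\sqrt2\,\rho}. \tag{13}
$$

(a) By (12), $E_j$ lies within distance $6\rho\sqrt L$ of a line, which we call its axis. This gives the bound on the volume.

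(b) Cubes in different copies are at distance at least $\Lambda/2$. So $E_j$ contains a segment of that length. By (11), a subsegment of length at least $\Lambda/(4R^3)$ lies in one prism, say of type $i$. Write the difference of its endpoints as $te_i+y$ with $y\perp e_i$. Then $|y|\le13$ and $|t|\ge\Lambda/(5R^3)$. By (12),

$$
|t|\,|e_i|_\phi\le8\sqrt L+13/\rho\le N .
$$

Hence $|e_i|_\phi\le5R^3/N^2\le1/N$, and $\phi$ has type $i$. A second type would contradict (13) in the plane $x_3=0$.

For $x\in E_j$ and $|t|\le\sqrt N$, inequality (12) shows that moving from $x$ to $x+te_i$ lowers $\log g_j$ by at most $4\sqrt{L/N}+1/(2N)$. This is less than $\log2$.

(c) Let $x\in E_j$ lie in the cube at $p$ in copy $b$. By (b) and (11), the segment $\{x+te_i:|t|\le\sqrt N\}$ is covered by the prisms. A prism of another type covers a length of at most $16$, and $32R^3<2\sqrt N$. So the segment meets a prism of type $i$, and this prism then contains $x$.

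For its node $v$ and index $m$ we obtain

$$
|\ell_i(p)-c_v+\Lambda(\ell_i(b)-m)|\le4+11/2<10 .
$$

Here $\ell_i(p)-c_v$ is a multiple of $10$ of absolute value at most $3R$, and $\ell_i(b)-m$ is an integer. Hence $\ell_i(p)=c_v$.

(d) For each copy whose cubes meet $E_j$, choose a point of $E_j$ in one of these cubes. The projections of the chosen points on the axis are at least $\Lambda/3$ apart, and they lie in an interval of length $2\Delta\Lambda$. So at most $7\Delta$ copies are met.

Suppose that $x,x'\in E_j$ lie in cubes of one copy whose sites are on different lines of type $i$. Write $x'-x=te_i+y$ with $y\perp e_i$. Then $|t|\le N$ and $|\ell_i(y)|\ge10-8$, so $|y|\ge1$. By (12) and (b), $|y|_\phi\le8\sqrt L+1$. Every unit vector in the span of $e_i$ and $y$ then has $|\cdot|_\phi$-norm at most $8\sqrt L+2$, contrary to (13). Each copy therefore contributes at most one node. $\square$

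### Proof of Lemma 6

Suppose that (6) holds with $M\le c_0s\Delta N^2/L^3$, where $c_0\le1$. Since $s\le R$, we have $MN^{-4}\le1/N$. For each node $v$, fix a site $p_v$ on its line, taking the root site for the root.

*Choice of a translation.* Let $X=\Lambda b+\tau$, where $b$ and $\tau$ are independent and uniform on $\mathcal B$ and $[-1,1]^3$. Call a node $v$ *occupied* if $X+p_v\in E_j$ for some long rod $\phi_j$ of type $i(v)$. By Lemma 5(a) and (d), the expected number of occupied nodes is at most

$$
M\cdot7\Delta\cdot\frac{C\rho^2L}{\Delta^2}\le C'c_0s .
$$

For a short rod, $E_j$ meets at most $R$ cubes. The probability that $X+p\in E_j$ for some site $p$ and some short rod is therefore at most

$$
M\cdot R\cdot\frac{C\rho^2L}{\Delta^2}\le C'c_0\frac{sR}\Delta\le C'c_0 .
$$

Take $c_0$ so small that $C'c_0\le1/4$. By Markov's inequality we can fix $X$ with two properties: fewer than $s$ nodes are occupied, and no point $X+p$ lies in $E_j$ for a short rod.

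*Inequalities at the sites.* Let $\mu_i(x)$ be the sum of $g_j(x)$ over the long rods of type $i$. Fix a site $p$ and put $x=X+p$. By (6),

$$
|J_{p,x}(g)-J_{p,x}(F)|\le13N^{-5}\le1/N .
$$

By Lemma 4(b) and (10), the components that are not rods contribute at least $-1/N$ to $J_{p,x}(g)$. Each short rod has $g_j(x)<N^{-4}$ by the choice of $X$. By Lemma 5(c), so does each long rod whose type is not that of a line through $p$. These rods together contribute at least $-5/N$.

At the site of $v\to W$, Lemma 4 now gives

$$
\frac2N\ge J_{p,x}(g)\ge\frac12\mu_{i(v)}(x)-5\sum_{w\in W}\mu_{i(w)}(x)-\frac6N .
$$

Hence

$$
\mu_{i(v)}(x)\le10\sum_{w\in W}\mu_{i(w)}(x)+\frac{16}N. \tag{14}
$$

At the root site it gives $-1+2/N\ge-5\mu_{i(\mathrm{root})}(x)-6/N$, and so

$$
\mu_{i(\mathrm{root})}(x)\ge1/6. \tag{15}
$$

*Extraction of a closed set.* Let $p$ and $p'$ be sites on one line of type $i$, so that $|p-p'|\le2R\le\sqrt N$. Apply Lemma 5(b) to the rods with $X+p\in E_j$, and bound each remaining term by $N^{-4}$. This yields

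$$
\mu_i(X+p)\le2\mu_i(X+p')+1/N. \tag{16}
$$

Put $a_v=\mu_{i(v)}(X+p_v)$. Combining (14) and (16), we obtain for every rule $v\to W$

$$
a_v\le80\max_{w\in W}a_w+73/N. \tag{17}
$$

Let $S=\{v:a_v\ge100^{-\lambda(v)-1}\}$. By (15), $S$ contains the root. Since $100^{h+1}\le R$, we have $73/N\le\frac15\,100^{-h-1}$. If $v\in S$ and $v\to W$ is a rule, (17) therefore gives some $w\in W$ with

$$
a_w\ge100^{-\lambda(v)-2}\ge100^{-\lambda(w)-1}.
$$

So $S$ is closed.

Every $v\in S$ has $a_v\ge1/R>MN^{-4}$, and is therefore occupied. Thus $|S|<s$, which contradicts the definition of $s$. $\square$

### Proof of Lemma 7

Every $f\in\mathcal G_k$ is bounded by $k^{20d}$. The inner integral in (1) is always nonnegative. Where $g<f$, it is at least

$$
\tfrac12c_U(1+k^{20d})^{-b_U}(f-g)^2 .
$$

Let $Q=[-k,k]^d$. For large $k$, the mass of $f$ outside $Q$ is at most $k^{-9}/2$. By the Cauchy-Schwarz inequality,

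$$
\|f-g\|_1=2\int(f-g)_+\le2\big\{2c_U^{-1}(2k)^d(1+k^{20d})^{b_U}D_U(f,g)\big\}^{1/2}+k^{-9}. \qquad\square
$$

## Appendix B: Proofs of theorems

### Proof of Theorem 1

First let $d=3$. Choose $\alpha\in(\gamma,1)$, apply the Proposition and Lemma 1, and form $F$. For a large absolute constant $C_1$, put

$$
k=\lceil s_0\Delta N^2L^{C_1}\rceil,\qquad f_0(x)=\frac{N^{12}F(N^4x)}{\int F}.
$$

For large $\nu$ we have $N^2\le k\le N^3$. The density $f_0$ is supported in $[-1,1]^3$. Let $f$ be its convolution with the centred Gaussian density of covariance matrix $k^{-40}I$.

The function $f_0$ is polynomially bounded and is constant on polynomially many explicit rational polytopes. It can be sampled by rejection from the uniform distribution on the cube. Adding Gaussian noise gives observations from $f$. Any polynomial number of their digits can thus be simulated in polynomial time with exponentially small error.

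*The satisfiable case.* By Lemmas 1 and 3, $f_0$ is a nonnegative combination of at most $Cs_0\Delta N^2\le N^3$ polytopes, with coefficients at most $N^{13}$. Apply Lemma 2 to each with $\eta=e^{-L^2}$. If $C_1$ is large enough, this uses at most $k$ Gaussian densities, and the total error is at most $N^{16}e^{-L^2}$.

Normalizing at most doubles the error, and convolving with the smoothing density does not increase it. The result is some $f^*\in\mathcal G_k$. Since $\log k\le3L$,

$$
\|f-f^*\|_1\le2N^{16}e^{-L^2}\le\exp\{-(\log k)^2/10\}.
$$

*The effect of smoothing.* For any formula, apply Lemma 3 to the set of all nodes. It writes $F$ as a combination of at most $N^3$ polytopes, with coefficients at most $N$ and surface areas at most $N^4$. Translating a convex body by $y$ changes its indicator in $L_1$ by at most $|y|$ times its surface area. Hence $\|F(\cdot+y)-F\|_1\le N^8|y|$, and

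$$
\|f-f_0\|_1\le CN^{12}k^{-20}\le Ck^{-14}. \tag{18}
$$

*The unsatisfiable case.* The quantities $\log\nu$, $L$ and $\log k$ are comparable. Lemma 1(b) and $\alpha>\gamma$ therefore give, for large $\nu$,

$$
\frac{c_0s\Delta N^2}{L^3}\ge\frac{k\,\delta^{-1/q}}{(\log\nu)^{O(1)}}\ge k\exp\{(\log k)^\gamma\}.
$$

Apply Lemma 6 after undoing the rescaling, and recall that $\int F\le N^4$. Every mixture $g$ with at most $k\exp\{(\log k)^\gamma\}$ components then satisfies

$$
\|f_0-g\|_1\ge N^{-12}\ge k^{-6}. \tag{19}
$$

Together with (18), this proves (b).

*Higher dimensions.* For $d>3$, multiply $f$ and $f^*$ by the standard Gaussian density in the remaining coordinates. Assertion (a) is unchanged. Taking the marginal of the first three coordinates preserves Gaussian mixtures and does not increase $L_1$ distances, so (b) also holds.

*Testing.* In case (a), a sample of polynomial size from $f$ is within $o(1)$ in total variation of a sample from $f^*$. A test as in the statement would therefore decide satisfiability with success probability $2/3-o(1)$. This contradicts Assumption 1. $\square$

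### Proof of Theorem 2

Suppose that such an algorithm exists. Apply Theorem 1 with some $\gamma'\in(\gamma,1)$. Run the algorithm on observations from $f$, stopping it at its polynomial time bound. Take $\varepsilon=k^{-8}$ for the $L_1$ loss, and $\varepsilon=k^{-2a_0-18}$ for the $U$-divergence, where $a_0$ is an integer as in Lemma 7. For large $k$, the bound on $M$ in (7) is at most $k\exp\{(\log k)^{\gamma'}\}$.

Reject unless the output is a Gaussian mixture with at most this many components. Otherwise let $g$ be its marginal on the first three coordinates. Estimate

$$
\|f_0-g\|_1=2E_{f_0}\big(1-g(Y)/f_0(Y)\big)_+
$$

to within $k^{-8}$, with probability at least $0.99$, by simulating $Y$ from $f_0$. This takes polynomial time, because the integrand lies in $[0,1]$ and both densities have explicit descriptions of polynomial length. Accept if the estimate is at most $3k^{-8}$.

Suppose that the formula is satisfiable. The simulated sample is within $o(1)$ in total variation of a sample from $f^*\in\mathcal G_k$. With probability at least $2/3-o(1)$, the output has the permitted size and satisfies $\|f^*-\hat f\|_1\le k^{-8}$. For the $U$-divergence this uses Lemma 7. Theorem 1(a) and (18) then give $\|f_0-g\|_1\le2k^{-8}$. So we accept with probability at least $0.6$.

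If the formula is unsatisfiable, (19) shows that we accept with probability at most $0.01$. Repetition puts satisfiability in BPP, contrary to Assumption 1. $\square$

### Proof of Theorem 3

Suppose that (8) holds. Given $k$ and $\varepsilon$, take

$$
M=\Big\lceil k\exp\big\{(\log(6k^a/\varepsilon))^{1/(1+c)}\big\}\Big\rceil,\qquad n=\big\lceil(6M^a/\varepsilon)^{1/c}\big\rceil .
$$

Both are polynomial in $k$ and $1/\varepsilon$, and (8) gives $E_fD_U(f,\hat f)\le\varepsilon/3$. By Markov's inequality, $D_U(f,\hat f)\le\varepsilon$ with probability at least $2/3$.

Fix $\gamma\in(1/(1+c),1)$. For all large $k$ we have $M\le k\exp\{(\log(k/\varepsilon))^\gamma\}$. This contradicts Theorem 2. $\square$
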